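\documentclass[pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{oracle}{Data Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{Near-optimal quantum learning of many generalized linear models,
with an application to Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Quantum Sparsitron of Rebentrost et al.\ learns a generalized linear model
with $N$ features and $\ell_1$-norm $\lambda$ to risk $\epsilon$ in time
$\tOrd{\lambda^6\sqrt N/\epsilon^7}$. Its main application requires many models
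over the same features, and these are learned one after the other. This work shows
that $K$ models can share a single search. For every $\eta>0$, we learn all of them
in time $\tOrd{K^{1/2+\eta}\lambda^2\sqrt N/\epsilon^{3/2}}$, provided that $N$
exceeds a fixed polynomial in $K\lambda/\epsilon$. A query lower bound shows that
this is optimal in all four parameters, up to logarithms and the factor $K^\eta$.
As a consequence, Ising models of bounded width on $N$ spins can be learned in time
$\tOrd{N^{3/2-c}\,{\rm poly}(1/\epsilon)}$, where $c>0$ is a small absolute
constant. The algorithm uses classical memory that can be read in superposition.
\end{abstract}

\maketitle

\section{Introduction}

Many learning tasks ask for a prediction that rests on a few features out of a very
large number. A generalized linear model (GLM) describes such a task by
$\E[Y|X]=\sigma(w\cdot X)$, where $X\in[-1,1]^N$, the link $\sigma$ is monotone and
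Lipschitz, and $\Vert w\Vert_1\leq\lambda$. The Sparsitron of Klivans and Meka
\cite{KM17} learns a GLM to squared error $\epsilon$ from about
$\lambda^2\log(N)/\epsilon^2$ samples. Often the same features come with $K$
different labels. An Ising model is the standard example: each of its $N$ spins
follows a GLM in the remaining spins, so that $K=N$.

Rebentrost, Hamoudi, Ray, Wang, Yang, and Santha \cite{RHRWYS} gave a Quantum
Sparsitron with run time $\tOrd{\lambda^6\sqrt N/\epsilon^7}$. Running it once per
spin learns an Ising model in time about $N^{3/2}$. For linear regression on the
unit $\ell_1$-ball, Chen and de Wolf \cite{CdW} later obtained the run time
$\tOrd{\sqrt N/\epsilon^2}$ and the lower bound $\Omega(\sqrt N/\epsilon^{3/2})$.
Related quantum algorithms treat sparse online learning \cite{LQRW}, Frank--Wolfe
methods \cite{HL}, and the sparsification of large training sets \cite{LJ}. These
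works treat one model at a time, so $K$ models cost a factor $K$. A Grover search
over all pairs of a label and a feature does no better, since finding $K$ marked
pairs among $KN$ takes time $K\sqrt N$.

Classical techniques for finding correlated pairs do not obviously remove this
factor. Locality-sensitive hashing \cite{IM} improves the exponent by an amount
that vanishes with the correlation. Fast matrix multiplication finds a planted
correlated pair among $N$ variables with an exponent arbitrarily close to
$2\omega/3$ \cite{Val,KKK}, and Bresler \cite{Bre} suggested using such methods for
Ising models. With the recent bound $\omega\leq9/4$ \cite{OAImm}, that exponent is
again $3/2$.

In this work, we reduce the factor $K$ to almost $\sqrt K$. For every fixed
$\eta>0$, there is a constant $C$ such that $K$ GLMs can be learned in time
\begin{equation}\label{eqMain}
\tOrd{K^{1/2+\eta}\,\frac{\lambda^2\sqrt N}{\epsilon^{3/2}}
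+\left(\frac{K\lambda}{\epsilon}\right)^{C}}
\end{equation}
(Theorem \ref{thmMain}). The first term dominates when
$N\geq(K\lambda/\epsilon)^{2C}$. We also show that
$\Omega(\lambda^2\sqrt{KN}/\epsilon^{3/2})$ queries are necessary (Theorem
\ref{thmLower}). Two corollaries follow. The exponent for Ising models drops below
$3/2$ by a constant that depends on neither the width nor the accuracy (Corollary
\ref{corIsing}). A single GLM whose features are all monomials of a large fixed
degree can be learned polynomially faster than a Grover search through its features
(Corollary \ref{corPoly}).

The algorithm has a classical part and a quantum part. The classical part keeps a
pool of features common to all models, fits the models on the pool, and adds random
features that correlate with some residual. It combines the matching loss
\cite{AHW}, fully corrective greedy selection \cite{SSZ}, stagewise fitting
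\cite{ZY}, and Clarkson's idea of random sampling with violated constraints
\cite{Cla}. The quantum part tests a feature against all $K$ residuals at about
$K^\eta$ times the cost of testing it against one. The test uses the subsampled
tensor powers of Valiant \cite{Val}, followed by a dense matrix with $K$ rows. It
can accept features that are only weakly correlated. We make such features rare by
classical sampling, and then remove them by nested amplitude amplification, in the
spirit of Ref.~\cite{AmbVT}.

To apply the dense matrix quickly, we borrow an idea from OpenAI's solution of the
unitary synthesis problem \cite{OAIus}, see also Ref.~\cite{BRSL}. The idea is to
remove a small fraction of the dimension at the price of one call to a labeled
family of smaller unitaries. Here every oracle call has to be a lookup in a table
that is built in polynomial time. Appendix \ref{appQuantum} proves the required
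version, using the transducers of Belovs, Jeffery, and Yolcu \cite{BY,BJY}.

The improvement has costs. Unlike Ref.~\cite{RHRWYS}, the algorithm is not online,
and it writes to a quantum-readable memory. For $K=1$ it needs no more samples than
the Sparsitron. For $K>1$ it needs more, by a factor that is at most $K$ and at
most ${\rm poly}(\lambda/\epsilon)$. Finally, the constant $C$ is very large, and
the gain in the exponent for Ising models is correspondingly small.

Regarding notation, $[N]=\{1,\dots,N\}$, and $\odot$ is the entrywise product. For
$a,b\in\mathbb R^T$ we set $\langle a,b\rangle=a\cdot b/T$. A norm without a
subscript is the Euclidean norm or the operator norm. The symbol $\tOrd{\cdot}$
hides powers of the logarithms of all parameters, including $1/\delta$. Hidden
constants and exponents may depend on $\eta$.

\section{Classical pooling algorithm}\label{secClassical}

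\subsection{Learning task}\label{secTask}

Let $\sigma:\mathbb R\to[0,1]$ be known, non-decreasing, and $1$-Lipschitz. Let
$\lambda\geq1$ and $\epsilon,\delta\in(0,1)$. We receive $T$ independent samples
$(x^{(t)},y^{(t)})$ of a pair $(X,Y)\in[-1,1]^N\times\{0,1\}^K$. For each $i\in[K]$
there is a known set $I_i\subseteq[N]$, which omits at most one feature, and an
unknown vector $w^{(i)}$ supported on $I_i$, such that
\begin{equation}
\E\left[Y_i\,\middle|\,(X_j)_{j\in I_i}\right]=\sigma(w^{(i)}\cdot X),
\qquad \Vert w^{(i)}\Vert_1\leq\lambda .
\end{equation}
The omitted feature matters only for Ising models, where a spin may not be used to
predict itself. The task is to find vectors $v^{(i)}$ supported on $I_i$ with
$\varepsilon_i(v^{(i)})\leq\epsilon$ for all $i$, where the risk is
\begin{equation}
\varepsilon_i(v):=\E\left[\left(\sigma(v\cdot X)-\sigma(w^{(i)}\cdot X)\right)^2\right].
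\end{equation}
For $K=1$ and $I_1=[N]$ this is the task of Refs.~\cite{KM17,RHRWYS}. We write
$\widehat\varepsilon_i(v)$ for the same expression averaged over the $T$ samples.

Let $\rho_*$ be the largest power of two that is at most $\epsilon/(20\lambda)$.
Let $\mu\leq\rho_*/4$ be a power of two, to be fixed in Section \ref{secMain}, and
take
\begin{equation}\label{eqT}
T=\left\lceil50\mu^{-2}\ln(16NK/\delta)\right\rceil .
\end{equation}
With $\Phi(z)=\int_0^z\sigma$, define the convex losses
\begin{equation}
L_i(v):=\frac1T\sum_{t=1}^T\left(\Phi(v\cdot x^{(t)})-y_i^{(t)}\,v\cdot x^{(t)}\right).
\end{equation}
Call the training set \emph{good} if, for every $i$,
\begin{equation}\label{eqGood}
\max_{j\in I_i}|\partial_jL_i(w^{(i)})|\leq\frac\mu2
\quad\text{and}\quad
\varepsilon_i(v)\leq\widehat\varepsilon_i(v)+\frac\epsilon2
\ \text{ whenever }\Vert v\Vert_1\leq\frac{\epsilon}{2\mu}.
\end{equation}
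By Lemma \ref{lemGood} in Appendix \ref{appClassical}, it is good with probability
at least $1-\delta/4$.

Write $x_j=(x_j^{(t)})_{t\in[T]}$ for the column of feature $j$. Given the current
vectors $v^{(i)}$, define the residuals, the gradients, and the \emph{scores}
\begin{equation}
r_i:=\left(\sigma(v^{(i)}\cdot x^{(t)})-y_i^{(t)}\right)_{t\in[T]},\qquad
g_{ij}:=\langle r_i,x_j\rangle=\partial_jL_i(v^{(i)}),\qquad
h_j:=\max_{i:\,j\in I_i}|g_{ij}| .
\end{equation}
An empty maximum is zero, so all scores lie in $[0,1]$.

\subsection{Refitting on a pool}

Progress is measured by the potentials
\begin{equation}
G_i:=L_i(v^{(i)})-L_i(w^{(i)})+\mu\Vert v^{(i)}\Vert_1+\mu\lambda/2 .
\end{equation}
They appear only in the analysis. At $v^{(i)}=0$ we have $G_i\leq2\lambda$, because
all partial derivatives of $L_i$ lie in $[-1,1]$. Since $\sigma$ is $1$-Lipschitz,
adding $\xi$ to $v_j^{(i)}$ increases $G_i$ by at most
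\begin{equation}\label{eqSmooth}
\xi g_{ij}+\mu\left(|v_j^{(i)}+\xi|-|v_j^{(i)}|\right)+\xi^2/2 .
\end{equation}

The algorithm keeps a pool $S\subseteq[N]$. Each $v^{(i)}$ is supported on
$S\cap I_i$, and its entries are multiples of $\nu:=\mu/4$. A \emph{move} adds
$\xi=\pm\nu$ to an entry $v_j^{(i)}$ with $j\in S\cap I_i$. It is allowed if the
first two terms of Eq.~(\ref{eqSmooth}) sum to at most $-\nu^2$. To \emph{refit}
means to make allowed moves until none is left.

\begin{lemma}[Refitting]\label{lemRefit}
Let the training set be good. Then at all times
\begin{equation}\label{eqLowerG}
G_i\geq\tfrac12\widehat\varepsilon_i(v^{(i)})+\tfrac\mu2\Vert v^{(i)}\Vert_1\geq0 .
\end{equation}
Each move lowers one potential by at least $\mu^2/32$. After a refit, $h_j<2\mu$
for all $j\in S$, and
\begin{equation}\label{eqUpperG}
G_i\leq2\sum_j|w_j^{(i)}|\,h_j+\mu\lambda .
\end{equation}
\end{lemma}
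\begin{proof}
We drop the index $i$. A convex function with a $1$-Lipschitz derivative satisfies
$\Phi(a)-\Phi(b)-\sigma(b)(a-b)\geq\frac12(\sigma(a)-\sigma(b))^2$. With
Eq.~(\ref{eqGood}) this gives
$L(v)-L(w)\geq\frac12\widehat\varepsilon(v)-\frac\mu2(\Vert v\Vert_1+\lambda)$,
which is Eq.~(\ref{eqLowerG}). By Eq.~(\ref{eqSmooth}), a move gains at least
$\nu^2/2$.

Suppose that no move is allowed. Trying both signs shows that $|g_j|<\mu+\nu$ on
$S\cap I$. For $v_j\neq0$, trying $\xi=-\nu\sgn v_j$ shows that
$g_j\sgn v_j+\mu<\nu$. Hence
$g\cdot v+\mu\Vert v\Vert_1\leq\nu\Vert v\Vert_1\leq G/2$ by Eq.~(\ref{eqLowerG}).
By convexity,
\[
G\leq g\cdot(v-w)+\mu\Vert v\Vert_1+\mu\lambda/2
\leq G/2+\sum_j|w_j|h_j+\mu\lambda/2 . \qedhere
\]
\end{proof}

\subsection{Growing the pool by sampling}

For a threshold $\theta\in(0,1]$, set
\begin{equation}
V_\theta:=\{j:h_j\geq\theta\},\qquad m_\theta:=40K\lambda/\theta,\qquad c_0:=1/1440 .
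\end{equation}
Algorithm \ref{algPool} uses two subroutines, which are specified in Section
\ref{secMain}. \textsc{Prepare} may add features to the pool, and it refits
whenever it does so. \textsc{Draw}$(\theta)$ returns an element of $V_\theta$ or
nothing. Call a round \emph{valid} if, conditioned on everything up to the end of
its call to \textsc{Prepare},
\begin{equation}\label{eqDraw}
P\left[\textsc{Draw}(\theta)\text{ returns }j\right]
\geq\frac{c_0}{\max\{m_\theta,|V_\theta|\}}
\end{equation}
for every threshold $\theta$ of the round and every $j\in V_\theta$. Thus
\textsc{Draw} is allowed to fail most of the time when $V_\theta$ is small. This is
what makes it cheaper than a full search.

\begin{figure}[h]
\begin{algorithm}[H]
\caption{Learning $K$ models with a common pool}\label{algPool}
\begin{algorithmic}[1]
\Require Training set, parameters $\lambda,\rho_*,\mu$, and
$\ell:=\ln\left(4(N+1)\log_2(1/\rho_*)/\delta\right)$.
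\State $S\gets\emptyset$, and $v^{(i)}\gets0$ for all $i\in[K]$.
\For{$\rho=1/4,1/8,\dots,\rho_*$} \Comment{Phases}
\For{$\lceil12m_\rho\ell/c_0\rceil$ rounds}
\State \textsc{Prepare}.
\State Call \textsc{Draw}$(\theta)$ for $\theta=\rho,2\rho,\dots,1$.
\If{some feature was returned}
\State Add all returned features to $S$.
\State Pick one returned $j$ and one $i$ with $j\in I_i$ and $|g_{ij}|\geq\rho$.
\State $v_j^{(i)}\gets v_j^{(i)}-(\rho/2)\sgn g_{ij}$. \label{lineLong}
\State Refit.
\EndIf
\EndFor
\EndFor
\Ensure $v^{(1)},\dots,v^{(K)}$.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}[Pooling]\label{thmPool}
Fix a good training set. Algorithm \ref{algPool} makes at most $64K\lambda/\mu^2$
moves. The probability that all rounds are valid and yet
$\varepsilon_i(v^{(i)})>\epsilon$ for some $i$ is at most $\delta/4$.
\end{theorem}
\begin{proof}
The step in line \ref{lineLong} is a multiple of $\nu$. By Eq.~(\ref{eqSmooth}), it
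lowers $G_i$ by at least $\frac\rho2(\rho-\mu)-\rho^2/8\geq\rho^2/4$. Hence the
potentials never increase, and Lemma \ref{lemRefit} bounds the number of moves.

We show that a phase which starts with all $G_i\leq10\lambda\rho$ ends with all
$G_i\leq5\lambda\rho$. The first phase starts in this way. Write $m=m_\rho$, and
note two facts about the phase. First, at most $10K\lambda\rho/(\rho^2/4)=m$ rounds
return a feature. Second, a given feature $j$ is returned in at most one round,
because afterwards it lies in the pool and has $h_j<2\mu<\rho$ at every draw.

Apply Lemma \ref{lemMart} to the events ``the round returns some feature'' and, for
each $j$, to the events ``the round returns $j$''. Over all phases, these
applications fail with total probability at most $\delta/4$. Assume that none fails
and that all rounds are valid.

Call a round \emph{crowded} if $|V_\theta|>m_\theta$ for one of its thresholds. By
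Eq.~(\ref{eqDraw}), a crowded round returns a feature with probability at least
$c_0$. There are therefore at most $(2m+2\ell)/c_0\leq4m\ell/c_0$ crowded rounds.
The set $\mathcal U$ of the other rounds has $|\mathcal U|\geq8m\ell/c_0$.

Consider a round in $\mathcal U$ with $h_j\geq\rho$, and the largest threshold
$\theta\leq h_j$. Then $\theta>h_j/2$, so $j$ is returned with probability at least
$c_0/m_\theta\geq c_0h_j/(2m\rho)$. Writing $h_j^{(u)}$ for the score at the draws
of round $u$, we obtain
\[
\sum_{u\in\mathcal U}h_j^{(u)}
\leq\rho|\mathcal U|+\frac{2m\rho}{c_0}(2+2\ell)\leq2\rho|\mathcal U|
\qquad\text{for every }j\in[N].
\]
Now average Eq.~(\ref{eqUpperG}) over $\mathcal U$. Since $G_i$ never increases, it
ends the phase at $G_i\leq4\lambda\rho+\mu\lambda\leq5\lambda\rho$.

After the last phase, $G_i\leq\epsilon/4$. Equation (\ref{eqLowerG}) gives
$\widehat\varepsilon_i(v^{(i)})\leq\epsilon/2$ and
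$\Vert v^{(i)}\Vert_1\leq\epsilon/(2\mu)$. By Eq.~(\ref{eqGood}),
$\varepsilon_i(v^{(i)})\leq\epsilon$.
\end{proof}

\section{Quantum sampling of features}\label{secQuantum}

\subsection{Quantum data input model}

We work in the model of Chen and de Wolf \cite{CdW}. A classical random-access
machine runs quantum circuits and can write to a classical memory that the circuits
read in superposition (QRAM). The run time counts classical operations, one- and
two-qubit gates, QRAM reads, and queries to the input. Input entries and values of
$\sigma$ are treated as exact numbers with polylogarithmically many bits, and an
evaluation of $\sigma$ has unit cost.

\begin{oracle}[Training set]\label{inputData}
The labels can be read classically. The features are given by a unitary
$\ket t\ket j\ket c\mapsto\ket t\ket j|c\oplus x_j^{(t)}\rangle$ for $t\in[T]$ and
$j\in[N]$.
\end{oracle}

Reference \cite{RHRWYS} assumes a separate unitary for each $t$. One query to Data
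Input \ref{inputData} can be simulated with $2T$ calls to those unitaries. We will
have $T=\tOrd{{\rm poly}(\lambda/\epsilon)}$, so the exponents of $K$ and $N$ in
our results are the same with that input.

\subsection{One test for all residuals}

Fix $\eta\in(0,1/2]$ and set
\begin{equation}\label{eqTau}
k:=1+\left\lfloor\frac{\eta\ln K}{2\ln(1/\rho_*)}\right\rfloor,\qquad
\tau:=\frac{\rho_*}{32K^{1/(2k)}},\qquad s:=(12KT)^2 .
\end{equation}
The choice of $k$ ensures that
\begin{equation}\label{eqk}
\rho_*^{-(k-1)}\leq K^{\eta/2},\qquad K^{1/k}\leq\min\{K,\rho_*^{-2/\eta}\}.
\end{equation}
In this section, $r_1,\dots,r_K\in[-1,1]^T$ are arbitrary classically known
vectors, and $H_j:=\max_{i\in[K]}|\langle r_i,x_j\rangle|$.

\begin{lemma}[Joint test]\label{lemTest}
There is a classical preprocessing of $r_1,\dots,r_K$, with run time
$\tOrd{KT+{\rm poly}(K/\rho_*)}$, after which the following holds with probability
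at least $1-\delta'$. For every $\theta\in[\rho_*,1]$ there is a unitary circuit of
cost $\tOrd{K^\eta/\theta}$, controlled by $\ket j$, that sets a flag with
probability at least $1/2$ if $H_j\geq\theta$, and with probability at most $1/s$
if $H_j\leq\tau$.
\end{lemma}
\begin{proof}
Let $\beta=\rho_*^k/(32\sqrt K)$, so that $\tau^k\leq\beta$. Draw
$D=\lceil2\beta^{-2}\ln(2KN/\delta')\rceil$ independent uniform tuples
$(t_{d,1},\dots,t_{d,k})\in[T]^k$. By Eq.~(\ref{eqk}),
$D=\tOrd{K^{1+\eta}/\rho_*^2}$. For $a\in[-1,1]^T$, define $\phi(a)\in\mathbb R^D$
by
\[
\phi(a)_d=D^{-1/2}\,a_{t_{d,1}}\cdots a_{t_{d,k}},
\qquad\text{so that }\Vert\phi(a)\Vert\leq1 .
\]
The product $\phi(r_i)\cdot\phi(x_j)$ is an average of $D$ independent variables in
$[-1,1]$ with mean $\langle r_i,x_j\rangle^k$. By Hoeffding's inequality, with
probability at least $1-\delta'$, it is within $\beta$ of this mean for all $i$ and
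$j$. Assume that this is so.

Let $\Psi$ be the $K\times D$ matrix with rows $\phi(r_i)$. Its norm can be large,
so we replace it by
\[
M:=(1+\Psi\Psi^\dagger)^{-1/2}\,\Psi,\qquad\Vert M\Vert\leq1 .
\]
Write $\phi=\phi(x_j)$. If $H_j\leq\tau$, then
$\Vert M\phi\Vert\leq\Vert\Psi\phi\Vert\leq2\beta\sqrt K\leq\theta^k/16$. In the
other direction, row $i$ of $(1+\Psi\Psi^\dagger)^{1/2}$ has squared norm
$1+\Vert\phi(r_i)\Vert^2\leq2$, so $|(\Psi\phi)_i|\leq\sqrt2\Vert M\phi\Vert$. If
$H_j\geq\theta$, it follows that
$\Vert M\phi\Vert\geq(\theta^k-\beta)/\sqrt2\geq\theta^k/2$.

Store the tuples in the QRAM, and store $M$ by Lemma \ref{lemStore} with
$\gamma=\eta/2$. A uniform superposition over $d$, followed by $2k$ queries and a
controlled rotation, prepares a state with a marked component $\phi(x_j)$. Lemma
\ref{lemStore} then gives a marked component within $\rho_*^k/64$ of $M\phi/2$, at
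cost $\tOrd{K^{\eta/2}}$. Its norm is at most $3\theta^k/64$ in the first case and
at least $15\theta^k/64$ in the second. Fact \ref{factAmp} (iii) separates the two
cases with error $1/s$, using $\Ord{\theta^{-k}\log s}$ repetitions. Finally,
$\theta^{-k}\leq K^{\eta/2}/\theta$ by Eq.~(\ref{eqk}).
\end{proof}

\subsection{Sampling with the test}

The test gives no guarantee when $\tau<H_j<\theta$. If such features are rare, we
can amplify the flag first and only then pay for an exact check.

\begin{theorem}[Quantum draw]\label{thmDraw}
Suppose that the preprocessing of Lemma \ref{lemTest} has succeeded, and that at
most $2N/s$ features have $H_j>\tau$. Let $\theta\in[\rho_*,1]$ and $m\geq1$. Let
$V\subseteq\{j:H_j\geq\theta\}$ be a set whose membership can be decided exactly in
time $\tOrd{KT}$. There is a quantum algorithm with run time
\[
\tOrd{\left(\sqrt{N/m}+KT\right)K^\eta/\theta}
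\]
that returns an element of $V$ or nothing. It returns each $j\in V$ with
probability at least $c_0/\max\{m,|V|\}$.
\end{theorem}
\begin{proof}
Run the test on the uniform superposition over $j$. Let $a_j$ be the probability of
the flag given $j$. The total probability of the flag is $\sin^2\vartheta\leq3/s$.
Apply $q=KT$ steps of amplitude amplification to the flag. We have
$\sqrt s/6\leq2q+1\leq\sqrt s/4$, and hence $(2q+1)\vartheta\leq\pi/2$. By Fact
\ref{factAmp} (i), the flagged component is multiplied by a factor $f$ with
$\frac2\pi(2q+1)\leq f\leq2q+1$. In particular, $s/90\leq f^2\leq s/16$.

Now check exactly whether $j\in V$, and call the outcome a success if $j\in V$ and
the flag is set. The circuit so far costs $\tOrd{\sqrt s\,K^\eta/\theta}$. It
succeeds with a given $j\in V$ with probability $f^2a_j/N\geq s/(180N)$. These
probabilities are within a factor $2$ of each other, and their sum is at most
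$3/16$.

Amplify the success by Fact \ref{factAmp} (ii) with $Q=\lceil\sqrt{N/(sm)}\rceil$,
and measure. A success has probability at least $\frac14\min\{1,|V|/(180m)\}$.
Amplification preserves the ratios between successful outcomes, so given a success,
each $j\in V$ has probability at least $1/(2|V|)$. The product of the two bounds is
at least $c_0/\max\{m,|V|\}$. The run time is $\tOrd{Q\sqrt s\,K^\eta/\theta}$.
\end{proof}

\section{Quantum learning of many models}\label{secMain}

It remains to make weakly correlated features rare. If they are common, a uniformly
random sample finds one, and adding it to the pool lowers a potential. This can
happen only ${\rm poly}(K\lambda/\epsilon)$ times, and it requires no quantum
search.

Let $\mu$ be the largest power of two with $2\mu\leq\tau$. Algorithm \ref{algSub}
gives the two subroutines for $N\geq Ks$. For $N<Ks$, \textsc{Prepare} simply
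computes all scores, and \textsc{Draw}$(\theta)$ picks a uniform element of
$V_\theta$ if there is one.

\begin{figure}[h]
\begin{algorithm}[H]
\caption{Subroutines for Algorithm \ref{algPool}}\label{algSub}
\begin{algorithmic}[1]
\Procedure{Prepare}{}
\Repeat
\State Compute $h_j$ for $\lceil s\ln(1/\delta')\rceil$ independent uniform
$j\in[N]$.\label{lineThin}
\State If one of them has $h_j\geq2\mu$, add it to $S$ and refit.
\Until{no feature was added}
\State Preprocess the current residuals by Lemma \ref{lemTest}.
\EndProcedure
\Procedure{Draw}{$\theta$}
\State Run Theorem \ref{thmDraw} with $V=V_\theta$ and $m=m_\theta$.
\EndProcedure
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}[Quantum learning of $K$ models]\label{thmMain}
For every $\eta\in(0,1/2]$ there is a constant $C\geq1$ with the following
property. Under the assumptions of Section \ref{secTask}, let
\[
T=\Ord{\min\left\{K,(\lambda/\epsilon)^{2/\eta}\right\}
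\frac{\lambda^2}{\epsilon^2}\log\frac{2NK}{\delta}}
\]
samples be given by Data Input \ref{inputData}. Algorithms \ref{algPool} and
\ref{algSub} output classical vectors $v^{(1)},\dots,v^{(K)}$ such that, with
probability at least $1-\delta$, $\varepsilon_i(v^{(i)})\leq\epsilon$ for all
$i\in[K]$. The run time is
\[
\tOrd{K^{1/2+\eta}\,\frac{\lambda^2\sqrt N}{\epsilon^{3/2}}
+\left(\frac{K\lambda}{\epsilon}\right)^{C}},
\]
and the algorithm writes $\tOrd{(K\lambda/\epsilon)^C}$ bits to the QRAM.
\end{theorem}
\begin{proof}
\emph{Samples.} We have $\mu>\tau/4$, so $\mu^{-2}=\Ord{K^{1/k}/\rho_*^2}$. The
bound on $T$ follows from Eqs.~(\ref{eqT}) and (\ref{eqk}).

\emph{Correctness.} Assume that the training set is good, which fails with
probability at most $\delta/4$. If $N<Ks$, every round is valid. Let $N\geq Ks$.
A feature added by \textsc{Prepare} has $h_j\geq2\mu$ before the refit and
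$h_j<2\mu$ after it, so each addition causes a move. Line \ref{lineThin} of
Algorithm \ref{algSub} is therefore executed at most $R+64K\lambda/\mu^2$ times,
where $R=\Ord{K\lambda\ell/\rho_*}$ is the total number of rounds. Set
$\delta'=\delta/(4R+256K\lambda/\mu^2)$.

If more than $N/s$ features have $h_j\geq2\mu$, one execution of that line misses
all of them with probability at most $\delta'$. Hence, with probability at least
$1-\delta/2$, every call to \textsc{Prepare} ends with at most $N/s$ such features
and with a successful preprocessing. We have $H_j=h_j$ except for the at most $K$
features that some $I_i$ omits. So at most $N/s+K\leq2N/s$ features have
$H_j>\tau$. Membership in $V_\theta$ is decided by reading $x_j$ and computing $K$
inner products. Thus Theorem \ref{thmDraw} applies, and every round is valid.
Theorem \ref{thmPool} gives the risk bound, with total failure probability at most
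$\delta$.

\emph{Run time.} The numbers $T$, $s$, $R$, $1/\mu$, the number of moves, and the
size of the pool are all $\tOrd{{\rm poly}(K\lambda/\epsilon)}$. The same therefore
holds for all classical work, including the tables and the case $N<Ks$. It also
holds for the total of the terms $K^{1+\eta}T/\theta$ from Theorem \ref{thmDraw}.

The remaining cost of one round in phase $\rho$ is
\[
\sum_{\theta=\rho,2\rho,\dots,1}\tOrd{\frac{K^\eta}{\theta}\sqrt{\frac N{m_\theta}}}
=\tOrd{K^\eta\sqrt{\frac N{K\lambda\rho}}}.
\]
The phase has $\tOrd{K\lambda/\rho}$ rounds, so it costs
$\tOrd{K^\eta\sqrt{KN\lambda}\,\rho^{-3/2}}$. The sum over the phases is dominated
by $\rho=\rho_*>\epsilon/(40\lambda)$, which gives the first term. To have these
bounds for every training set, we stop the algorithm if it exceeds them.

\emph{Output.} Each $v^{(i)}$ is supported on the pool and is returned as a list of
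its nonzero entries.
\end{proof}

For comparison, $K$ runs of the Quantum Sparsitron take time
$\tOrd{K\lambda^6\sqrt N/\epsilon^7}$. The leading term of Theorem \ref{thmMain} is
smaller in each of $K$, $\lambda$, and $1/\epsilon$. When $K$ is too large for the
second term to be negligible, we split the models into batches.

We do this now for an Ising model, that is, a distribution on $\{-1,1\}^N$ with
\[
P[Z=z]\propto\exp\Big(\sum_{i\neq j}A_{ij}z_iz_j+\sum_ib_iz_i\Big),
\]
where $A$ is symmetric with zero diagonal. Its width is
$\max_i(\sum_j|A_{ij}|+|b_i|)$.

\begin{cor}[Ising models]\label{corIsing}
There is an absolute constant $c>0$ with the following property. Given quantum
access to $(2e^\lambda/\epsilon)^{\Ord1}\log(2N/\delta)$ samples of an Ising model
of width at most $\lambda$, a quantum algorithm outputs a sparse matrix $A^*$ such
that $\max_{i,j}|A_{ij}-A^*_{ij}|\leq\epsilon$ with probability at least
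$1-\delta$. Its run time is
\[
\tOrd{N^{3/2-c}\,e^{\Ord\lambda}\epsilon^{-3}
+N^{5/4}(e^\lambda/\epsilon)^{\Ord1}}.
\]
\end{cor}
\begin{proof}
We follow the reduction of Ref.~\cite{KM17}. Take $X=(Z,1)$, $Y_i=(1-Z_i)/2$,
$I_i=[N+1]\setminus\{i\}$, and $\sigma(z)=1/(1+e^{-z})$. The assumptions of Section
\ref{secTask} hold with $w_j^{(i)}=-4A_{ij}$, $w_{N+1}^{(i)}=-2b_i$, and the norm
bound $\max\{1,4\lambda\}$.

Since $\sigma'(z)\geq e^{-|z|}/4$, we have
$|\sigma(z)-\sigma(z')|\geq\frac14e^{-4\lambda-1}\min\{1,|z-z'|\}$ for
$|z|\leq4\lambda$. Fix a spin $j\neq i$ and condition on all other spins. Each
value of $Z_j$ has probability at least $e^{-4\lambda}/2$. For one of the two
values, $|(v-w^{(i)})\cdot X|\geq|v_j-w_j^{(i)}|$. Therefore
\[
\varepsilon_i(v)\geq\tfrac1{32}e^{-12\lambda-2}\min\{1,|v_j-w_j^{(i)}|^2\}.
\]
It suffices to reach the risk $e^{-12\lambda-2}\epsilon^2/32$ and to output
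$A^*_{ij}=-v_j^{(i)}/4$.

Let $C$ be the constant of Theorem \ref{thmMain} for $\eta=1/4$. Apply the theorem
to batches of at most $K=\lceil N^{1/(4C)}\rceil$ spins, with the same samples and
with failure probability $\delta/N$ per batch. There are $\Ord{N/K}$ batches. The
first terms sum to $\tOrd{N^{3/2}K^{-1/4}e^{\Ord\lambda}\epsilon^{-3}}$, and in the
second terms $K^C=\Ord{N^{1/4}}$. The claim follows with $c=1/(16C)$.
\end{proof}

The joint test also helps with a single model when the features are products. Let
$Z\in[-1,1]^n$ and $\E[Y|Z]=\sigma(F(Z))$, where $F$ is a polynomial of degree at
most $d$ whose coefficients have $\ell_1$-norm at most $\lambda$. The conditional
distributions of binary Markov random fields of order $d+1$ have this form. With
the monomials as features, the run time of the Quantum Sparsitron grows as
$n^{d/2}$.

\begin{cor}[Polynomial features]\label{corPoly}
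There are absolute constants $c'>0$ and $d_0$ such that, for every fixed
$d\geq d_0$, such a model can be learned to risk $\epsilon$ with probability at
least $1-\delta$ in time $\tOrd{n^{(1/2-c')d}\,{\rm poly}(\lambda/\epsilon)}$,
given quantum access to the samples of $Z$.
\end{cor}
\begin{proof}
Set $Z_0=1$ and index the monomials by tuples in $\{0,\dots,n\}^d$. Split a tuple
as $(a,j)$, where $a$ has length $d_1$. There are $J=(n+1)^{d_1}$ values of $a$ and
$N=(n+1)^{d-d_1}$ values of $j$. Let $u_a$ and $x_j$ be the columns of the two
factors. An entry of either costs $\Ord d$ queries. With $r$ the residual, the
derivative of the loss in coordinate $(a,j)$ is
$g_{aj}=\langle r\odot u_a,x_j\rangle$.

Run Algorithm \ref{algPool} for one model, with the scores $h_j=\max_a|g_{aj}|$.
The pool consists of indices $j$. A move, or the step in line \ref{lineLong}, acts
on one coordinate $(a,j)$ with $j\in S$. In Eq.~(\ref{eqT}), replace $NK$ by the
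number $NJ$ of coordinates. Lemma \ref{lemRefit} holds coordinate by coordinate,
with $\sum_{a,j}|w_{aj}|h_j$ in Eq.~(\ref{eqUpperG}). The proof of Theorem
\ref{thmPool} is then unchanged, with $m_\theta=40\lambda/\theta$.

In Section \ref{secQuantum} and Algorithm \ref{algSub}, use the $J$ vectors
$r\odot u_a$ in place of the $K$ residuals, and take $\eta=1/4$. Here $H_j=h_j$ for
all $j$. The count in the proof of Theorem \ref{thmMain} gives the run time
\[
\tOrd{J^{1/4}\lambda^2\sqrt N/\epsilon^{3/2}+(J\lambda/\epsilon)^{C'}}
\]
for an absolute constant $C'\geq1$. For $d\geq d_0:=4C'$, choose
$d_1=\lfloor d/(4C')\rfloor\geq d/(8C')$. Then
$J^{1/4}\sqrt N=(n+1)^{d/2-d_1/4}$ and $J^{C'}\leq(n+1)^{d/4}$, so the claim holds
with $c'=1/(32C')$.
\end{proof}

\section{Lower bound}

We now show that the leading term of Theorem \ref{thmMain} is nearly optimal. The
instance consists of $K$ copies of a hidden-set distribution like that of Chen and
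de Wolf \cite{CdW}, which is exactly a logistic model. The proof is an adversary
argument \cite{AmbAdv}, in a form for random inputs similar to Ref.~\cite{BelDist}.

\begin{theorem}[Lower bound]\label{thmLower}
Let $\sigma(z)=1/(1+e^{-z})$, $\lambda\geq1$, $\epsilon\leq10^{-6}/4$, and
$N\geq K\lambda^2/\epsilon$. Any quantum algorithm that solves the task of Section
\ref{secTask} with probability at least $0.9$ makes
$\Omega(\lambda^2\sqrt{KN}/\epsilon^{3/2})$ queries to Data Input \ref{inputData},
regardless of the number of samples.
\end{theorem}
\begin{proof}
\emph{Instance.} Let $\beta=10^6\epsilon/\lambda\leq1/4$ and
$\kappa=\lfloor\lambda/(4\beta)\rfloor$. Then
$10^6\epsilon/8\leq\kappa\beta^2\leq1/16$. Form $m=K\kappa$ disjoint blocks of
$n=\lfloor N/m\rfloor\geq4$ features, and assign $\kappa$ blocks to each model. In
every block, one uniformly random feature is hidden. Let $z$ be the list of hidden
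features.

The labels are independent uniform bits. Given the labels, the features are
independent signs. A hidden feature of model $i$ has mean $\beta(2Y_i-1)$, and all
other features have mean zero. By Bayes' rule, $\E[Y_i|X]=\sigma(w^{(i)}\cdot X)$,
where $w^{(i)}$ equals $w_0=\ln\frac{1+\beta}{1-\beta}\in[2\beta,4\beta]$ on the
hidden features of model $i$ and vanishes elsewhere. Thus
$\Vert w^{(i)}\Vert_1\leq\lambda$.

\emph{Small risk reveals the hidden features.} Let $\varepsilon_i(v)\leq\epsilon$.
The features in the blocks of model $i$ are independent of all other features. By
the inequality of arithmetic and geometric means, their density relative to the
uniform distribution is at least $(1-\beta^2)^{\kappa/2}\geq1/2$. Let $\E'$ be the
expectation with these features made uniform. For $f=\sigma(v\cdot X)$ and
$f^*=\sigma(w^{(i)}\cdot X)$, we get $\E'[(f-f^*)^2]\leq2\epsilon$. With
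$f_j=\E'[fX_j]$, and likewise $f_j^*$, Bessel's inequality gives
$\sum_j(f_j-f_j^*)^2\leq2\epsilon$, where $j$ runs over the blocks of model $i$.

If $j$ is not hidden, then $f_j^*=0$. If $j$ is hidden, the other terms of
$w^{(i)}\cdot X$ have variance at most $16\kappa\beta^2\leq1$, so their sum lies in
$[-2,2]$ with probability at least $3/4$. Hence
$f_j^*\geq\frac34w_0\sigma'(3)\geq\beta/15$.

In each block, guess the feature with the largest entry of $v$. Suppose that the
guess $l$ differs from the hidden feature $j$. Let $B$ be the sum of the terms of
$v\cdot X$ other than those of $j$ and $l$. Then
\[
f_l-f_j=\tfrac12\E'\left[\sigma(B+v_l-v_j)-\sigma(B-v_l+v_j)\right]\geq0 .
\]
The block therefore contributes at least $(f_j^*)^2/2\geq\beta^2/450$ to the sum
above. So at most $900\epsilon/\beta^2\leq0.01\kappa$ guesses are wrong. It follows
that a learner guesses a uniformly random block wrongly with probability at most
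$0.11$.

\emph{Queries.} The labels are independent of $z$. Condition on them, and keep the
features in an extra register in the state $\sum_x\sqrt{P_z(x)}\ket x$. This is a
product state with one qubit per entry. Defer all measurements, and let
$\ket{\Psi_z}$ be the joint state of this register and the algorithm.

Choose a uniform block, and obtain $z'$ from $z$ by replacing its hidden feature
$j$ with an independent uniform feature $j'$ of that block. The initial state for
$z'$ is mapped to that for $z$ by a product $\Gamma$ of one-qubit rotations on the
columns $j$ and $j'$, each by an angle of at most $\beta$. Consider
$\Delta=\E\langle\Psi_z|\Gamma|\Psi_{z'}\rangle$, averaged over the labels and all
these choices. Initially $\Delta=1$, and only queries change it.

At the end, let $\Pi$ project onto the guess $j$ in the chosen block. It commutes
with $\Gamma$, so
$|\langle\Psi_z|\Gamma|\Psi_{z'}\rangle|
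\leq\Vert(1-\Pi)\Psi_z\Vert+\Vert\Pi\Psi_{z'}\Vert$. For $j\neq j'$, each term is at
most the square root of an error probability. Hence the final value satisfies
$|\Delta|\leq1/n+2\sqrt{0.11}<0.92$.

Let $O$ be a query, and let $\Pi_l$ project onto queries to column $l$. The
operator $O^\dagger\Gamma O-\Gamma$ is block diagonal in the queried position. It
vanishes outside the columns $j$ and $j'$. Its norm is at most $2\beta$, because
each block involves the commutator with only one rotation. One query thus changes
$\Delta$ by at most
\[
2\beta\,\E\sum_{l\in\{j,j'\}}\Vert\Pi_l\Psi_z\Vert\,\Vert\Pi_l\Psi_{z'}\Vert .
\]
Given $z$, the feature $j$ is uniform among $m$ features. Given $z'$, it is uniform
among $mn$ features. So $\E\Vert\Pi_j\Psi_z\Vert^2\leq1/m$ and
$\E\Vert\Pi_j\Psi_{z'}\Vert^2\leq1/(mn)$, and symmetrically for $j'$. By the
Cauchy--Schwarz inequality, the change is at most $4\beta/(m\sqrt n)$. The number
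of queries is at least
$0.02\,m\sqrt n/\beta=\Omega(\lambda^2\sqrt{KN}/\epsilon^{3/2})$.
\end{proof}

\section{Discussion and Conclusion}

For $N$ larger than a fixed polynomial in $K\lambda/\epsilon$, Theorems
\ref{thmMain} and \ref{thmLower} determine the quantum time needed to learn $K$
generalized linear models, up to logarithms and a factor $K^\eta$. The cost per
model falls almost as $1/\sqrt K$, even when the models are unrelated and use
disjoint features. No assumption on the correlations between features is needed.

For Ising models, the result shows that $3/2$ is not the right exponent, but it
does not determine the right one. The batch size is limited by the tables of Lemma
\ref{lemStore}, whose size is a polynomial of very high degree. The speedup is
therefore only of asymptotic interest. Smaller tables would directly improve the
constants $C$, $c$, and $c'$. It also remains open whether the same dependence on
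$K$ is possible without QRAM, or with only the number of samples needed for a
single model.

\appendix

\section{Classical estimates}\label{appClassical}

\begin{lemma}\label{lemGood}
With $T$ as in Eq.~(\ref{eqT}), the training set is good with probability at least
$1-\delta/4$.
\end{lemma}
\begin{proof}
For $j\in I_i$, the derivative $\partial_jL_i(w^{(i)})$ is an average of $T$
independent centered variables in $[-1,1]$. By Hoeffding's inequality, the first
condition fails with probability at most $2NKe^{-T\mu^2/8}\leq\delta/8$.

For the second condition we use the standard Rademacher bounds \cite{MRT}. Linear
functions with $\ell_1$-norm at most $\Lambda=\epsilon/(2\mu)$ have Rademacher
complexity at most $\Lambda\sqrt{2\ln(2N)/T}$. The map
$z\mapsto(\sigma(z)-\sigma(w^{(i)}\cdot x))^2$ is $2$-Lipschitz with values in
$[0,1]$. By symmetrization, contraction, and McDiarmid's inequality, with
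probability at least $1-\delta/(8K)$,
\[
\sup_{\Vert v\Vert_1\leq\Lambda}\left(\varepsilon_i(v)-\widehat\varepsilon_i(v)\right)
\leq4\Lambda\sqrt{\frac{2\ln(2N)}T}+\sqrt{\frac{\ln(8K/\delta)}{2T}}
\leq0.4\epsilon+0.1\mu\leq\frac\epsilon2 .
\]
A union bound over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lemMart}
Let $B_1,\dots,B_R\in\{0,1\}$ be an adapted sequence, and let $p_u$ be the
probability of $B_u=1$ given the past. Then $\sum_up_u\leq2\sum_uB_u+2\ell$, except
with probability at most $e^{-\ell}$.
\end{lemma}
\begin{proof}
Given the past, the mean of $e^{-B_u}$ is $1-(1-e^{-1})p_u\leq e^{-p_u/2}$. Hence
$\exp\sum_u(p_u/2-B_u)$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\section{Quantum subroutines}\label{appQuantum}

\begin{fact}[Amplitude amplification and estimation \cite{BHMT,BBHT}]\label{factAmp}
Let a unitary circuit prepare a state whose marked component has norm
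$\sin\vartheta$, where $\vartheta\in[0,\pi/2]$.
(i) After $q$ amplification steps, the marked component is multiplied by
$\sin((2q+1)\vartheta)/\sin\vartheta$.
(ii) If $\vartheta\leq\pi/4$ and $q$ is uniform in $\{0,\dots,Q-1\}$, the outcome
is marked with probability at least $\frac14\min\{1,Q^2\sin^2\vartheta\}$.
(iii) The cases $\sin\vartheta\leq\alpha$ and $\sin\vartheta\geq2\alpha$ can be
distinguished with error $\zeta$ by $\Ord{\alpha^{-1}\log(1/\zeta)}$ uses of the
circuit and its inverse.
\end{fact}

For (ii), Ref.~\cite{BBHT} gives the bound $1/4$ when $Q\sin2\vartheta\geq1$.
Otherwise $Q\vartheta<\pi/4$, so
$\sin((2q+1)\vartheta)\geq\frac2\pi(2q+1)\vartheta$ for all $q<Q$. The mean of
$(2q+1)^2$ is at least $Q^2$, which gives the claim.

A circuit has the \emph{block} $M$ if, on input $\psi$ with zero ancillas, a marked
component of its output is $M\psi$.

\begin{lemma}[Applying a stored matrix]\label{lemStore}
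Fix $\gamma\in(0,1)$. Given an $n\times D$ matrix $M$ with $\Vert M\Vert\leq1$ and
an accuracy $\xi$, a classical algorithm with run time
${\rm poly}(n,D,\log(1/\xi))$ writes tables to the QRAM. With these tables, a
circuit of cost $n^\gamma\,{\rm polylog}(nD/\xi)$ has a block within $\xi$ of
$M/2$. The degree of the polynomial depends only on $\gamma$.
\end{lemma}

The proof writes a unitary as a long product of rotations, most of which act on
very little amplitude. A \emph{network} is a sequence of unitary gates
$\mathsf G_1,\dots,\mathsf G_m$, each acting on two coordinates, or \emph{modes},
of $\mathbb C^{D+E}$. The first $D$ modes are the ports, and the others are
auxiliary. Put $\psi_t=\mathsf G_t\cdots\mathsf G_1(\psi\oplus0)$, and let $\Pi_t$
project onto the two modes of $\mathsf G_t$. The network \emph{realizes} a unitary
$U$ with \emph{load} $W$ if, for all $\psi\in\mathbb C^D$,
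\[
\psi_m=U\psi\oplus0,\qquad\sum_{t=1}^m\Vert\Pi_t\psi_{t-1}\Vert^2\leq W\Vert\psi\Vert^2 .
\]
The load is a form of the Las Vegas complexity of Ref.~\cite{BY}. The reversed
network realizes $U^\dagger$ with the same load. Every subnetwork below has its own
auxiliary modes. Loads then add for networks in series, and for networks side by
side the largest load is a bound.

\begin{lemma}[Isometries]\label{lemIso}
Suppose that every $n\times n$ unitary has a network of load $W(n)$. Every isometry
$V:\mathbb C^n\to\mathbb C^{2^bn}$ then forms the first $n$ columns of a unitary
with a network of load $(b+1)(W(n)+1)$. This network consists of fewer than
$2^{b+1}$ networks of dimension $n$ and fewer than $2^bn$ further gates.
\end{lemma}
\begin{proof}
The case $b=0$ is the hypothesis. Otherwise, let $V_0$ and $V_1$ be the upper and
lower halves of $V$. Since $V_0^\dagger V_0+V_1^\dagger V_1=1$, one unitary $R$
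diagonalizes both terms. Polar decomposition gives $V_0=V_0'\mathsf cR$ and
$V_1=V_1'\mathsf sR$. Here $V_0',V_1'$ are isometries, and $\mathsf c,\mathsf s$
are nonnegative diagonal matrices with $\mathsf c^2+\mathsf s^2=1$. Apply $R$ to
the first $n$ ports. For $l\in[n]$, rotate port $l$ with port $2^{b-1}n+l$, with
cosine $\mathsf c_{ll}$ and sine $\mathsf s_{ll}$. Then apply the networks for
$V_0'$ and $V_1'$ to the two halves, side by side.
\end{proof}

\begin{lemma}[Networks of small load]\label{lemNet}
Fix $\gamma\in(0,1)$. Every $D\times D$ unitary $U$ has a network of load
$\Ord{D^\gamma}$ and size ${\rm poly}(D)$. It is obtained from ${\rm poly}(D)$
standard matrix decompositions.
\end{lemma}
\begin{proof}
Choose $b\geq1$ with $8(b+1)2^{-b\gamma}\leq\gamma$, and put $q=2^b$. For $D<q^2$,
Givens rotations give a network with at most $q^4$ gates. Let $D\geq q^2$ and
$n=\lfloor D/q\rfloor$. Then $n\geq D/(2q)$ and $n\leq D-n\leq qn$.

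\emph{Removing $n$ ports.} Let $Q$ be a set of $n$ ports and $P$ its complement.
Let $\iota:\mathbb C^n\to\mathbb C^{D-n}$ be the inclusion of the first $n$
coordinates. The cosine--sine decomposition \cite{PW} provides unitaries
$L_P,L_Q,R_P,R_Q$ and nonnegative diagonal $\mathsf c,\mathsf s$ with
$\mathsf c^2+\mathsf s^2=1$, such that the blocks of $U$ are
\[
U_{QQ}=L_Q\mathsf cR_Q,\quad
U_{QP}=\mathrm iL_Q\mathsf s\iota^\dagger R_P,\quad
U_{PQ}=\mathrm iL_P\iota\mathsf sR_Q,\quad
U_{PP}=L_P(\mathsf c\oplus1)R_P .
\]
Define two unitaries of dimension $D-n$ and two isometries by
\[
U_\pm=L_P\left((\mathsf c\pm\mathrm i\mathsf s)\oplus1\right)R_P,\qquad
J_{\rm in}=R_P^\dagger\iota R_Q,\qquad J_{\rm out}=L_P\iota L_Q^\dagger .
\]
Then $U_\pm=U_{PP}\pm B$ with $B=\mathrm iL_P\iota\mathsf s\iota^\dagger R_P$.
Multiplying out gives $BJ_{\rm in}=U_{PQ}$, $B=J_{\rm out}U_{QP}$, and
$U_{PP}J_{\rm in}=J_{\rm out}U_{QQ}$. Therefore
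\begin{equation}\label{eqCS}
\begin{pmatrix}U_{PP}&B\\B&U_{PP}\end{pmatrix}
\begin{pmatrix}\psi_P\\J_{\rm in}\psi_Q\end{pmatrix}
=\begin{pmatrix}(U\psi)_P\\J_{\rm out}(U\psi)_Q\end{pmatrix}.
\end{equation}
The matrix on the left is $U_+\oplus U_-$ between two layers of two-mode Hadamard
gates.

Pad the two isometries with zero rows to height $qn$, and take their networks from
Lemma \ref{lemIso}. To realize $U$, apply the network of $J_{\rm in}$ to $Q$ and
fresh modes, then the matrix in Eq.~(\ref{eqCS}), and then the reversed network of
$J_{\rm out}$. On input $\psi$, the sum defining the load is at most
\begin{equation}\label{eqLoadQ}
(W(D-n)+2)\Vert\psi\Vert^2
+(b+1)(W(n)+1)\left(\Vert\psi_Q\Vert^2+\Vert(U\psi)_Q\Vert^2\right).
\end{equation}

\emph{Averaging over $Q$.} Choose $q$ disjoint sets $Q_1,\dots,Q_q$ of $n$ ports.
With $b$ layers of Hadamard gates, split $\psi$ into $q$ copies of $\psi/\sqrt q$
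on disjoint modes. Apply the above network with $Q=Q_a$ to copy $a$, and undo the
splitting. This realizes $U$. Since the sets are disjoint, both
$\sum_a\Vert\psi_{Q_a}\Vert^2$ and $\sum_a\Vert(U\psi)_{Q_a}\Vert^2$ are at most
$\Vert\psi\Vert^2$. Averaging Eq.~(\ref{eqLoadQ}) gives
\[
W(D)\leq W(D-n)+\frac{2(b+1)}qW(n)+4(b+1).
\]
We have $(D-n)^\gamma\leq(1-\frac\gamma{2q})D^\gamma$. By the choice of $b$, also
$\frac{2(b+1)}qn^\gamma\leq\frac\gamma{4q}D^\gamma$. Induction now gives
$W(D)\leq W_0D^\gamma$ with $W_0=\max\{q^4,16q(b+1)/\gamma\}$.

\emph{Size.} One step adds $\Ord{qD}$ gates and at most $q(4q+2)$ subnetworks, each
of dimension at most $(1-\frac1{2q})D$. The recursion has depth at most $2q\ln D$,
so the total size is $D^{\Ord{q\log q}}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemStore}]
Stack $M^\dagger$, $(1-MM^\dagger)^{1/2}$, and zero rows into an isometry
$\mathbb C^n\to\mathbb C^{2^bn}$ with $b=\Ord{\log(2D)}$. Apply Lemmas \ref{lemIso}
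and \ref{lemNet}, and reverse the network. It has polynomial size and load
$W=\Ord{n^\gamma\log(2D)}$. It realizes a unitary $U$ whose upper left corner is
$M$.

\emph{From the network to a circuit.} Take a basis state $\ket l$ for each port
$l$, and a basis state $\ket{t,l}$ for each gate $t$ and each of its two modes $l$.
Define a unitary $\mathcal S$ in two steps. First, for all $t$ at once, apply
$\mathsf G_t$ to its two states $\ket{t,l}$. Second, for every mode $l$, with gates
$t_1<\dots<t_e$, shift cyclically along
\[
\ket l\to\ket{t_1,l}\to\dots\to\ket{t_e,l}\to\ket l ,
\]
leaving out $\ket l$ if the mode is auxiliary. The tables hold the angles of each
gate, and the successor and predecessor of each basis state. So $\mathcal S$ has
polylogarithmic cost.

For a unit vector $\psi$, let $\chi=\sum_t\ket t\otimes\Pi_t\psi_{t-1}$. The shift
passes the output of each gate to the next gate on the same mode, and the auxiliary
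modes start and end at zero. Hence
\begin{equation}\label{eqCat}
\mathcal S(\psi\oplus\chi)=U\psi\oplus\chi,\qquad\Vert\chi\Vert^2\leq W .
\end{equation}
Thus $\mathcal S$ is a transducer, and we run it as in Theorem 3.2 of
Ref.~\cite{BJY}. Use a counter to split $\psi$ into $R=\lceil64W\rceil$ orthogonal
copies of $\psi/\sqrt R$. Apply $\mathcal S$ to each copy in turn, with the states
$\ket{t,l}$ shared between all copies, and undo the splitting. By
Eq.~(\ref{eqCat}), this circuit maps $\psi\oplus\chi/\sqrt R$ to
$U\psi\oplus\chi/\sqrt R$. On $\psi\oplus0$, its error is therefore at most
$2\sqrt{W/R}\leq1/4$.

\emph{Finite precision.} Each matrix decomposition can be computed in polynomial
time so that it reproduces its matrix up to any inverse-polynomial error. All
pieces of the network are unitary. These errors, and those from rounding the
angles, therefore add up over polynomially many pieces. With $\Ord{\log(2nD)}$ bits
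of precision, Eq.~(\ref{eqCat}) holds up to an arbitrarily small inverse
polynomial. The circuit then has a block $M'$ with $\Vert M-M'\Vert\leq1/3$.

\emph{Reducing the error.} Apart from workspace that is restored exactly, the
circuit acts on a space of polynomial dimension. So $M'$ can be computed
classically, in time polynomial in $n$, $D$, and the number of bits required. Set
$M_0=M$ and $M_{e+1}=2(M_e-M_e')$, where $M_e'$ is the block obtained for $M_e$.
Every $M_e$ has norm at most $1$, and
\[
\frac M2=\sum_{e=0}^{L-1}2^{-e-1}M_e'+2^{-L-1}M_L .
\]
The coefficients in the sum add up to less than $1$. A linear combination of the
$L$ circuits \cite{CW} therefore has the sum as a block. Take
$L=\lceil\log_2(1/\xi)\rceil$, and compute each $M_e'$ to accuracy $\xi/2$. The
total error is then at most $\xi$.
\end{proof}

\end{document}
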